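# Star Functions and Minimal Quasidifferentials in Three Dimensions: The Piecewise Linear Case

Claude

*Autonomous unpublished manuscript*

We describe the minimal quasidifferentials of a function of three variables whose directional derivative is piecewise linear on a fan with $N$ rays. To each ray we attach a star function, obtained by continuing a planar minimal quasidifferential along great circles. Star functions can be discontinuous. Nevertheless, after adding linear terms that satisfy an explicit finite system of linear inequalities, their maximum defines a polytopal quasidifferential, and every quasidifferential contains one of this form. Consequently every minimal pair equivalent to a pair of polytopes in $\mathbf R^3$ consists of polytopes. They have $O(N^2)$ vertices, and this order is sharp. We give a necessary and sufficient condition for a pair of polytopes in $\mathbf R^3$ to be minimal and, for rational data, a polynomial time reduction to a minimal pair. The quasi-kernel and the star-kernels are computed from the same linear system.

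*Keywords:* Quasidifferential, minimal pair of convex sets, polytope, quasi-kernel, star-kernel, linear programming

*2020 Mathematics Subject Classification:* 49J52, 52B10, 90C30

## 1. Introduction

Let $f$ be quasidifferentiable at $x\in\mathbf R^n$, see [5], and put $h=f'(x;\cdot)$. A quasidifferential is a pair $[\underline\partial f(x),\overline\partial f(x)]$ of nonempty compact convex sets such that
$$h=\delta^*(\cdot\,|\,\underline\partial f(x))-\delta^*(\cdot\,|-\overline\partial f(x)),\tag{1}$$
where $\delta^*$ denotes the support function. The class $\mathcal Df(x)$ of these pairs has arbitrarily large members, and one would like to find the small ones. A pair is determined by $q=\delta^*(\cdot\,|-\overline\partial f(x))$, so we identify $\mathcal Df(x)$ with
$$\mathcal Q(h)=\{q \mid q\text{ and }q+h\text{ are sublinear}\}.\tag{2}$$
Inclusion of pairs becomes the pointwise order, and translation becomes addition of a linear function. Pairs representing the same $h$ are called equivalent. Minimality always refers to inclusion among all equivalent pairs of compact convex sets.

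Pallaschke, Scholtes and Urbański (1991) [10] showed that every pair contains an equivalent minimal pair. In the plane it is unique up to translation, by Scholtes (1992) [15] and Grzybowski (1994) [7]. Bauer (1996) [2] characterized the planar minimal pairs: two polygons form one exactly when they have at most one outer edge normal in common. In $\mathbf R^3$ uniqueness fails [7], and a class may contain a continuum of minimal pairs that are not translates [13, 8]. Criteria and reduction techniques were developed by Pallaschke and Urbański (1993, 1994) [11, 12].

Zhang, Xia, Gao and Wang (2002) [17] avoid choosing a minimal pair. They study the quasi-kernel
$$\underline S=\bigcap_{\mathcal Df(x)}(\underline\partial f(x)+\overline\partial f(x)),\qquad \overline S=\bigcap_{\mathcal Df(x)}(\overline\partial f(x)-\overline\partial f(x)),\tag{3}$$
the super- and subderivatives
$$\overline f{}'(x;d)=\inf_{q\in\mathcal Q(h)}\big(q(d)+q(-d)\big),\qquad \underline f'(x;d)=h(d)+\overline f{}'(x;d),\tag{4}$$
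and related star-shaped sets, the star-kernels. In the plane the quasi-kernel is a quasidifferential, and a single minimal pair determines it [6]. In $\mathbf R^3$ it need not be a quasidifferential, as Grzybowski and Urbański (2004) [9] showed. This raises the question of what replaces that single minimal pair in three dimensions.

We answer it for piecewise linear $h$ on $\mathbf R^3$. This case covers all pairs of polytopes in $\mathbf R^3$ and all finite max-min combinations of smooth functions of three variables. To our knowledge, the published work leaves open whether such a class contains even one minimal pair of polytopes, and gives no finite test of minimality. The results of Tran and Wang [16] and of Brandenburg, Grillo and Hertrich [4] concern decompositions that are assumed piecewise linear, and measure size by counting pieces.

Suppose $h$ is linear on the cones of a simplicial fan in $\mathbf R^3$ with $N$ rays. We prove the following.

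* An explicit polyhedron $\Pi\subset\mathbf R^{3N}$ parametrizes a family of polytopal quasidifferentials, and every quasidifferential contains a member of this family (Theorem 3.5).
* Every minimal quasidifferential consists of polytopes with at most $64N^2$ vertices each, and the exponent is sharp (Theorem 4.5 and Example 4.6).
* Minimality of a pair of polytopes is equivalent to an explicit finite condition on the normal arcs of their parallel edges (Theorem 5.3).
* For rational polytopes, an equivalent minimal pair can be found in polynomial time (Theorem 5.4).

The method follows a suggestion implicit in [17]: work with bounds that hold for the whole class, even when they are not convex.

These bounds, the star functions, are introduced in Sec. 2 and glued together in Sec. 3. In Sec. 4 we count vertices. Sec. 5 contains the criterion and the algorithm. In Sec. 6 we return to kernels and show that the minimal quasidifferentials form a contractible set. Only that last result is asserted for general $n$ and $h$.

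## 2. Star Functions

Piecewise linear functions are understood to be continuous and positively homogeneous, with finitely many pieces. We identify cones with their traces on the unit sphere. Fix a complete simplicial fan $\Sigma$ in $\mathbf R^3$ on whose cones $h$ is linear. Let $Z$ contain one nonzero vector from each ray of $\Sigma$. Its $N$ elements are called *vertices*, and we put $X=\bigcup_{z\in Z}\mathbf Rz$.

For linearly independent $a,y$, the *arc* $(a,y)$ is $\{\alpha a+\beta y\mid\alpha,\beta>0\}$. The $3N-6$ edges of $\Sigma$ are arcs. Two arcs *cross* if they meet and span different planes. Vertices $z,w$ are *consecutive* if they are linearly independent and $(z,w)$ contains no vertex. They need not be joined by an edge.

An edge $e$ is *concave* if, near $e$,
$$h=\text{(a linear function)}-\max\{0,\langle n_e,\cdot\rangle\}\tag{5}$$
for a nonzero vector $n_e$ orthogonal to $e$. Either sign of $n_e$ may be used. Away from the vertices and the concave edges, $h$ is locally convex.

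We write $D_zu=u'(z;\cdot)$. Note that $D_zh=h$ on every cone of $\Sigma$ containing $z$. The first lemma is the planar theorem of [7, 15] in the form we need.

**Lemma 2.1.** *For each $z\in Z$ there is a piecewise linear $m_z\in\mathcal Q(D_zh)$, with $m_z(\pm z)=0$, that has the following property. For every $q\in\mathcal Q(h)$ some $b\in\mathbf R^3$ satisfies*
$$\langle b,\cdot\rangle+m_z\le D_zq,\qquad \langle b,z\rangle=q(z).\tag{6}$$

**Proof.** After subtracting linear functions, $D_zh$ and $D_zq$ become functions $k$ and $u$ on the plane $\mathbf R^3/\mathbf Rz$. In an angular coordinate, a continuous homogeneous function $u$ on a plane is sublinear exactly when $u''+u$ is a nonnegative measure.

Let $\mu$ be the negative part of the finitely supported measure $k''+k$. Choose a unit vector $v$ and $\alpha\ge0$ such that $\mu+\alpha\delta_v$ has first moment zero. This measure equals $m''+m$ for a piecewise linear $m$, and $m\in\mathcal Q(k)$.

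Since $u\in\mathcal Q(k)$, we have $u''+u\ge\mu$. Thus $u-m$ is locally convex off the closed ray through $v$. The complement of that ray is star-shaped about $-v$, so a linear function supporting $u-m$ locally at $-v$ is a global minorant. Taking for $m_z$ the lift of $m$ to $\mathbf R^3$ gives the inequality in (6). Evaluation at $\pm z$ gives the equality. □

Concretely, $m_z$ is the support function of a possibly degenerate polygon in $z^\perp$. Its sides are the cyclically oriented vectors $n_e$ of the concave edges at $z$, together with at most one closing vector.

**Definition 2.2.** For $y\notin\mathbf Rz$ put
$$c_z(y)=\sum_{\substack{e\text{ concave}\\ (z,y)\text{ crosses }e}}|\langle n_e,y\rangle|,\qquad \sigma_z(y)=m_z(y)+c_z(y).\tag{7}$$
We call $\sigma_z$ the *star function* of $h$ at $z$.

The star function is positively homogeneous. It can jump when the arc $(z,y)$ sweeps across a vertex.

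**Lemma 2.3.** *If $q\in\mathcal Q(h)$ and $y\notin\mathbf Rz$, then*
$$D_zq(y)+c_z(y)\le q(y).\tag{8}$$

**Proof.** The slope of $t\mapsto q(z+ty)$ increases from $D_zq(y)$ at $t=0+$ to $q(y)$ at infinity. Since $q+h$ is convex, this slope jumps by at least $|\langle n_e,y\rangle|$ at each concave edge that is crossed. □

## 3. Polytopal Quasidifferentials

**Definition 3.1.** For each $z\in Z$ let $r_z\in\mathcal Q(D_zh)$ be piecewise linear with $r_z(-z)=-r_z(z)$, and put $s_z=r_z+c_z$. The family $(r_z)$ is *compatible* if
$$s_z(w)\le r_w(w)\quad\text{for all ordered pairs of consecutive vertices }z,w.\tag{9}$$

By sublinearity, $r_z(y+tz)=r_z(y)+t\,r_z(z)$ for every real $t$. The next lemma shows that each jump of $s_z$ is hidden under the function belonging to another vertex.

**Lemma 3.2.** *Let $(r_z)$ be compatible, $z\in Z$ and $y\notin\mathbf Rz$. Let $w$ be the last vertex on $(z,y)$, or $w=z$ if there is none. For every sequence $y_j\to y$, including the constant one,*
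$$\limsup_j s_z(y_j)\le s_w(y).\tag{10}$$

**Proof.** Put $z_0=z$, let $z_1,\dots,z_k$ be the vertices on $(z,y)$ in order, and put $z_{k+1}=y$. Thus $w=z_k$. Abbreviate $r_i=r_{z_i}$ and $c_i=c_{z_i}$. Let $\kappa_i$ be the sum of $|\langle n_e,y\rangle|$ over the concave edges crossed by $(z_i,z_{i+1})$. In particular, $\kappa_k=c_w(y)$.

We first show that
$$\limsup_j c_z(y_j)\le\sum_{i=0}^k\kappa_i+\sum_{i=1}^k\big(r_i(y)+r_i(-y)\big).\tag{11}$$
Passing to subsequences, we may assume that all arcs $(z,y_j)$ cross the same set $E$ of concave edges. Then $c_z(y_j)\to\sum_{e\in E}|\langle n_e,y\rangle|$.

Consider $e\in E$ with $\langle n_e,y\rangle\ne0$. Also $\langle n_e,z\rangle\neq0$, so the closure of $e$ meets the open arc $(z,y)$. Either $e$ is counted in some $\kappa_i$, or it has an endpoint $z_i$ with $1\le i\le k$.

Near each edge ending at $z_i$ we have $D_{z_i}h=h$. Since $r_i+D_{z_i}h$ is convex, the slope of $t\mapsto r_i(z+ty_j)$ jumps by at least $|\langle n_e,y_j\rangle|$ at each such edge in $E$. These jumps occur at distinct points. The slope is nondecreasing and stays between $-r_i(-y_j)$ and $r_i(y_j)$. In the limit, these edges therefore contribute at most $r_i(y)+r_i(-y)$. This proves (11).

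Next fix $i<k$. Choose positive multiples $a$ of $z_i$ and $\tilde a$ of $z_{i+1}$ on the half-line $z+ty$, $t\ge0$. Then $\tilde a=a+\tau y$ with $\tau>0$. The two inequalities (9) for this pair read
$$r_i(a)+\tau r_i(y)+c_i(\tilde a)\le r_{i+1}(\tilde a),$$
$$r_{i+1}(\tilde a)+\tau r_{i+1}(-y)+c_{i+1}(a)\le r_i(a).$$
If $(a,\tilde a)$ crosses a concave edge $e$, then $\langle n_e,a\rangle$ and $\langle n_e,\tilde a\rangle$ have opposite signs. Hence $c_i(\tilde a)+c_{i+1}(a)=\tau\kappa_i$. Adding the two inequalities gives
$$r_i(y)+\kappa_i+r_{i+1}(-y)\le0.\tag{12}$$
Add $r_0(y)$ to (11) and apply (12) for $i=0,\dots,k-1$. What remains is $r_k(y)+\kappa_k=s_w(y)$. □

**Lemma 3.3.** *Let $u:\mathbf R^3\setminus X\to\mathbf R$ be upper semicontinuous. Suppose that for each $y\notin X$ there is a linear function $\ell_y$, taken from a fixed finite set, with $\ell_y(y)=u(y)$ and $\ell_y\le u$ near $y$. Then $u=\max_y\ell_y$ on $\mathbf R^3\setminus X$.*

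**Proof.** The local minorants make $u$ lower semicontinuous, hence continuous.

We claim that $u$ is convex on each segment missing $X$. Otherwise, on some subsegment, $u$ minus its chord has a positive maximum. At the last point where this maximum is attained, the local affine minorant of the difference must be constant. The maximum is then also attained further on, a contradiction.

It follows that $\ell_y(v)\le u(v)$ whenever the segment from $y$ to $v$ misses $X$. Such $v$ are dense, so $\ell_y\le u$ everywhere. □

**Theorem 3.4.** *If $(r_z)$ is compatible, then $q=\max_{z\in Z}s_z$ extends continuously from $\mathbf R^3\setminus X$ to a piecewise linear member of $\mathcal Q(h)$. Moreover, $q(z)=r_z(z)$ for every $z\in Z$.*

**Proof.** By Lemma 3.2, $q$ is upper semicontinuous off $X$. By the same lemma, for each $y\notin X$ there is a vertex $z$ such that $q(y)=s_z(y)$ and $(z,y)$ contains no vertex. We construct a piecewise linear $\psi$ such that $\psi(y)=q(y)$, while near $y$ we have $\psi\le s_z\le q$ and both $\psi$ and $\psi+h$ are convex.

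Suppose first that $y$ lies on an edge ending at $z$. Then $c_z(y)=0$ and $h=D_zh$ near $y$, so $\psi=r_z$ works.

Suppose now that it does not. Every edge crossed by $(z,y)$ remains crossed when $y$ is slightly moved. Near $y$ these edges contribute a linear function $\ell$ to $c_z$. If $y$ lies on no concave edge, then $h$ is convex near $y$ and we take $\psi=r_z+\ell$.

If $y$ lies on a concave edge $e$, then $z$ is not in the plane of $e$. Indeed, otherwise an endpoint of $e$ would equal $z$ or lie on $(z,y)$. Choose the sign of $n_e$ so that $\langle n_e,z\rangle<0$. For $v$ near $y$ with $\langle n_e,v\rangle>0$, the arc $(z,v)$ crosses $e$. In view of (5), we may take
$$\psi=r_z+\ell+\max\{0,\langle n_e,\cdot\rangle\}.$$

Only finitely many functions $\psi$ occur. Lemma 3.3 therefore applies to both $q$ and $q+h$, which proves the first assertion.

Since $c_z\ge0$, we have $q\ge r_z$. For the reverse inequality at $z$, let $y_j\notin X$ tend to $z$ along an edge $(z,\tilde z)$. After passing to a subsequence, there is a fixed vertex $v$ such that $q(y_j)=s_v(y_j)$ and $(v,y_j)$ contains no vertex. If $v=z$, then $q(y_j)=r_z(y_j)$ and we are done. The vertex $v$ cannot be opposite to $z$, because then $\tilde z\in(v,y_j)$. In the remaining case, Lemma 3.2 and (9) give $q(z)\le s_w(z)\le r_z(z)$ for a vertex $w$ consecutive to $z$. □

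Define the polyhedron
$$\Pi=\{b=(b_z)\in(\mathbf R^3)^Z\mid \langle b_w-b_z,w\rangle\ge\sigma_z(w)\text{ for all consecutive }z,w\}.\tag{13}$$
For $b\in\Pi$, let $q_b$ be the continuous extension of
$$q_b(y)=\max_{z\in Z}\big(\langle b_z,y\rangle+\sigma_z(y)\big),\qquad y\notin X.\tag{14}$$
When $h=0$, these are the familiar inequalities and formula of convex interpolation, compare Afriat [1].

**Theorem 3.5.** *Let $h$ be piecewise linear on $\mathbf R^3$.*

(a) *For each $b\in\Pi$, the function $q_b$ is a piecewise linear member of $\mathcal Q(h)$, and $q_b(z)=\langle b_z,z\rangle$ for $z\in Z$.*

(b) *For each $q\in\mathcal Q(h)$ there is $b\in\Pi$ such that $q_b\le q$, with equality on $Z$.*

*In particular, every minimal quasidifferential is a pair of polytopes and has the form (14).*

**Proof.** Part (a) is Theorem 3.4 with $r_z=\langle b_z,\cdot\rangle+m_z$. For (b), choose each $b_z$ by Lemma 2.1. Lemma 2.3 gives $\langle b_z,\cdot\rangle+\sigma_z\le q$ off $\mathbf Rz$. Evaluating at $w$, where $q(w)=\langle b_w,w\rangle$, shows that $b\in\Pi$. Taking the maximum over $z$ shows that $q_b\le q$. □

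## 4. Common Graphs

A *crease* of a piecewise linear function is an arc across which its gradient jumps. Each crease is convex or concave. On an open convex set, the function is convex exactly when all its creases there are convex.

**Definition 4.1.** Let $q\in\mathcal Q(h)$ be piecewise linear and put $p=q+h$. The *common graph* $G$ is the union of the closures of the arcs that are creases of both $p$ and $q$. The components of its complement in the sphere are called *regions*. A region is *convex* if it is an intersection of one or more open hemispheres. At a point of $G$, the arcs of $G$ divide the tangent directions into angles. An angle greater than $\pi$ is a *reflex corner* of the region it opens into. This includes the angle $2\pi$ at a free end.

Thus $G$ consists of the overlaps of the normal arcs of parallel edges of the two polytopes with support functions $p$ and $q$. These are the equiparallel edges of [2].

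**Lemma 4.2.** *Reflex corners occur only at points of $Z$. If $G\neq\emptyset$, a region without a reflex corner is convex.*

**Proof.** Near a point other than a vertex, $h$ is convex or concave. There $G$ is the crease set of $q$ or of $p$, respectively. Domains of linearity of a convex function are convex, so no angle exceeds $\pi$.

Let $U$ be a region without reflex corners, viewed as an open cone, and let $a,c\in U$ be linearly independent. Join $a$ to $c$ by a polygonal path $c_t$ in $U$. Choose it so that each leg after the first spans with $a$ an affine plane missing the origin.

Suppose some segment $[a,c_t]$ meets $G$. Take the first such $t$ and the first point $u$ of $G$ on that segment. The earlier segments fill an open half-disc at $u$, and the direction from $u$ to $a$ is also free of $G$. This gives a reflex corner, a contradiction.

Hence $[a,c]\subset U$. If $U$ contained opposite vectors, it would now be the whole sphere. So $U$ is convex. □

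The following reduction is related to the cutting technique of [12] and to the removal of loops from webs under tension in [3].

**Lemma 4.3.** *If $q$ has a convex region, there is a piecewise linear $\tilde q\in\mathcal Q(h)$ with $\tilde q\le q$, $\tilde q\ne q$, that has fewer regions. If all gradients of $p$ and $q$ lie in a lattice, so do those of $\tilde q$ and $\tilde q+h$.*

**Proof.** Let $U$ be a convex region. On entering $U$ through its $i$-th side, the gradients of $p$ and $q$ jump by positive multiples of the inner normal. Let $v_i$ be the shortest of the jumps occurring on that side, and put
$$g=\max\{0,\min_i\langle v_i,\cdot\rangle\},\qquad\tilde q=q-g.\tag{15}$$
The only convex creases of $g$ are the sides of $U$, with jumps $v_i$. Hence $q-g$ and $p-g$ are convex. The lattice assertion is clear.

The creases of $g$ cut $U$ into convex pieces, one adjoining each side. No new common crease appears inside a piece or outside $U$. Along the arc where $v_i$ was attained, $p-g$ or $q-g$ has no crease, so the $i$-th piece is joined to the region across that arc. Every new region therefore contains an old region other than $U$. □

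**Lemma 4.4.** *If $q$ has $F$ regions, each of the two polytopes has at most $(5N+3F)^2$ vertices.*

**Proof.** Suppose $G\ne\emptyset$. Take as its nodes the points at which it is not locally a straight arc. At most one component is a full great circle; give it one node. Let there be $V$ nodes and $E$ arcs.

Apart from that extra node, every node of degree one or two has a reflex corner. By Lemma 4.2, $2E\ge3V-2N-1$. Euler's formula gives $V-E+F\ge2$, and therefore $E\le2N+3F$. This also holds when $G=\emptyset$.

Every crease of $p$ or $q$ is covered by $G$ and the closed edges of $\Sigma$. Thus all creases lie on at most $5N+3F$ great circles, and these cut the sphere into at most $(5N+3F)^2$ cells. □

**Theorem 4.5.** *Let $h$ be linear on the cones of a complete simplicial fan in $\mathbf R^3$ with $N$ rays. Every minimal quasidifferential consists of two polytopes with at most $64N^2$ vertices each.*

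**Proof.** It is polytopal by Theorem 3.5 and has no convex region by Lemma 4.3. If $G=\emptyset$, then $F=1$. Otherwise every region has a reflex corner at a vertex, and each vertex carries at most one such corner. In both cases $F\le N$, and Lemma 4.4 applies. □

**Example 4.6.** The exponent is sharp. Fix $k\ge2$. Let $p(y_1,y_2)$ be the support function of a $2k$-gon symmetric about the origin, with no edge normal parallel to $e_1$. Let $r(y_2,y_3)$ be the support function of a polygon with outer edge normals $(0,1)$ and $(\alpha_j,-1)$, $j=1,\dots,k$. Here the $\alpha_j$ are distinct, nonz, and of both signs. Put
$$q=\max\{p,y_3\}+r,\qquad h=p-q=-\max\{0,y_3-p\}-r.\tag{16}$$
The first term of $h$ has $4k$ creases, all in the northern hemisphere. Only one crease of $r$ enters that hemisphere. So we may take $N=O(k)$.

Each of the $k$ southern creases of $r$ crosses $k$ creases of $p$. Hence the polytope of $q$ has at least $k^2$ facets, and by Euler's formula at least $k^2/2$ vertices.

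Since $p$ is linear along meridians, $q(y)=D_{e_3}q(y)+c_{e_3}(y)$ for generic $y$. Let $\tilde q\in\mathcal Q(h)$. The creases of $D_{e_3}q$ lie in the plane $y_2=0$, in which $p$ has none. Hence $D_{e_3}\tilde q-D_{e_3}q$ is sublinear and has a linear minorant $\ell$. Lemma 2.3 gives $\tilde q\ge q+\ell$. So $q$ is minimal, and every minimal quasidifferential is a translate of it.

## 5. Minimal Pairs of Polytopes

**Lemma 5.1.** *Let $q\in\mathcal Q(h)$ be piecewise linear with no convex region. If $\tilde q\in\mathcal Q(h)$, $\tilde q\le q$, and $\tilde q=q$ on $Z$, then $\tilde q=q$.*

**Proof.** By Theorem 3.5(b) we may decrease $\tilde q$ and assume it is piecewise linear. Put
$$g=q-\tilde q=p-(\tilde q+h)\ge0.\tag{17}$$
A convex crease of $g$ must be a crease of both $p$ and $q$. Thus $g$ is locally concave on every region. If $G=\emptyset$, then $g$ is concave, homogeneous and nonnegative on $\mathbf R^3$, hence zero.

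Otherwise each region $U$ has a reflex corner at some $z\in Z$. There is a short segment centred at $z$ that lies in $U$ except for $z$, and is a limit of segments in $U$. On it $g$ is concave, nonnegative, and zero at the centre. So $g$ vanishes at a point of $U$. By local concavity its zero set is open and closed in $U$, and $g=0$ on $U$. □

Now let $p,q$ be the support functions of any two polytopes in $\mathbf R^3$, and let $h=p-q$. Choose $\Sigma$ so that both $p$ and $q$ are linear on its cones. Then $G$ is a union of closed edges of $\Sigma$.

**Definition 5.2.** At each $z\in Z$ fix a largest closed angle $\Lambda_z$ between successive edges of $G$. If at most one edge of $G$ ends at $z$, this is the full angle. For consecutive vertices $z,w$, write $z\to w$ if $\Lambda_z$ measures at least $\pi$, and the arc $(z,w)$ leaves $z$ within $\Lambda_z$ and crosses no edge of $G$.

**Theorem 5.3.** *A pair of polytopes in $\mathbf R^3$ is minimal if and only if both of the following conditions hold.*

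(i) *Its common graph has no convex region.*

(ii) *There are numbers $\lambda_{zw}\ge0$, one for each arrow $z\to w$, and real numbers $\mu_z$ such that, for every $z\in Z$,*
$$\sum_{w:\,z\to w}\lambda_{zw}\,w=\mu_z z,\qquad \mu_z<\sum_{w:\,w\to z}\lambda_{wz}.\tag{18}$$

**Proof.** Condition (i) is necessary by Lemma 4.3, so we assume it. Consider the system in the unknowns $a_z\in\mathbf R^3$
$$\langle a_z-a_w,w\rangle\ge0\quad(z\to w),\qquad\langle a_z,z\rangle\ge0\quad(z\in Z).\tag{19}$$
Call a solution *proper* if some $\langle a_z,z\rangle$ is positive. By Farkas' lemma, there is no proper solution exactly when
$$-\sum_z\langle a_z,z\rangle=\sum_{z\to w}\lambda_{zw}\langle a_z-a_w,w\rangle+\sum_z\rho_z\langle a_z,z\rangle$$
holds identically for some $\lambda,\rho\ge0$. Comparing the coefficients of $a_z$ gives (18) with $\mu_z=\sum_w\lambda_{wz}-1-\rho_z$. Conversely, any solution of (18) can be scaled to this form. It remains to show that $q$ is nonminimal exactly when (19) has a proper solution.

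*Suppose $q$ is not minimal.* By Theorem 3.5 there is a piecewise linear $\tilde q\in\mathcal Q(h)$ with $\tilde q\le q$ and $\tilde q\neq q$. The function $g$ of (17) is locally concave off $G$. By Lemma 5.1 it is positive at some vertex.

Let $\Lambda_z$ measure at least $\pi$. Then $D_zg$ is locally concave in the interior of $\Lambda_z$. Let $a_z$ be a local supergradient at the bisecting direction, or at any direction if $z\notin G$. Each half of $\Lambda_z$ measures at most $\pi$, so $D_zg\le\langle a_z,\cdot\rangle$ throughout $\Lambda_z$. Also $\langle a_z,z\rangle=g(z)$. At the other vertices choose any $a_z$ with $\langle a_z,z\rangle=g(z)$.

If $z\to w$, the arc $(z,w)$ lies in a region or is an edge of $G$. In both cases $g$ is concave on the segment from $z$ to $w$; in the second case this follows by continuity from an adjoining cone of $\Sigma$. Therefore
$$\langle a_w,w\rangle=g(w)\le D_zg(w)\le\langle a_z,w\rangle,$$
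and $(a_z)$ is a proper solution.

*Suppose $(a_z)$ is a proper solution.* For each $z$ we choose a piecewise linear $g_z\ge0$ on $\mathbf R^3/\mathbf Rz$ whose convex creases all lie along edges of $G$ at $z$. We require it to be positive in every direction, except on $\Lambda_z$ when that angle is at least $\pi$.

To construct $g_z$, set it equal to zero on this exceptional angle, if there is one, and to one on the remaining edge directions of $G$. Every other angle is smaller than $\pi$, or equals $\pi$ and has zero boundary values. On each of them, interpolate by a concave piecewise linear function that is positive inside.

For small $\varepsilon>0$, the function $r_z=D_zq-\varepsilon g_z$ belongs to $\mathcal Q(D_zh)$, and $r_z(\pm z)=\pm q(z)$. For consecutive $z,w$, Lemma 2.3 gives
$$r_z(w)+c_z(w)\le D_zq(w)+c_z(w)\le q(w)=r_w(w).\tag{20}$$
The first inequality is strict when $g_z(w)>0$. The second is strict when $(z,w)$ crosses an edge of $G$. Indeed, the slopes of $p$ and $q$ then jump by positive amounts $J_p,J_q$, while the contribution to $c_z(w)$ is only $\max\{0,J_q-J_p\}<J_q$. Hence the two ends of (20) can be equal only if $z\to w$.

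By (19), the family $r_z-t\langle a_z,\cdot\rangle$ is therefore compatible for small $t>0$. Theorem 3.4 provides $\tilde q\in\mathcal Q(h)$ with $\tilde q(z)=q(z)-t\langle a_z,z\rangle$. Since $\tilde q$ is sublinear and $q$ is linear on the cones of $\Sigma$, we obtain $\tilde q\le q$. As the solution is proper, $\tilde q\ne q$. □

The edge lengths of the polytopes enter neither condition. By using one fan for both, we see that two pairs with the same common graph are either both minimal or both nonminimal.

**Theorem 5.4.** *Given two rational polytopes in $\mathbf R^3$, one can compute in polynomial time an equivalent minimal pair of rational polytopes contained in them. In particular, minimality can be decided in polynomial time.*

**Proof.** Overlay the two normal fans and the coordinate planes, and triangulate. This gives a rational fan $\Sigma$ of polynomial size. The data of (13) can be taken rational and are computable in polynomial time. Solve the linear program
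$$\min\Big\{\sum_{z\in Z}\langle b_z,z\rangle\ \Big|\ b\in\Pi,\ \langle b_z,z\rangle\le q(z)\text{ for all }z\in Z\Big\}.\tag{21}$$
It is feasible by Theorem 3.5(b). Each feasible $b$ satisfies $q_b\le q$, and hence $q_b(z)\ge-q(-z)$. So a rational optimum $b$ of polynomial size exists.

Each $\sigma_z$ is linear on the chambers of the arrangement formed by the planes spanned by pairs of vertices and the planes of the creases of $m_z$. Thus (14) yields $q_b$ in polynomial time.

Starting from $q_b$, apply Lemma 4.3 until no convex region remains, and call the result $q^*$. The number of regions decreases at each step, so there are polynomially many steps. By Lemma 4.4, all intermediate polytopes have polynomially many vertices. These vertices stay inside the input polytopes and in a fixed lattice $D^{-1}\mathbf Z^3$, with $\log D$ polynomially bounded. The procedure therefore takes polynomial time.

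Let $\tilde q\in\mathcal Q(h)$ satisfy $\tilde q\le q^*$. By Theorem 3.5(b) and optimality in (21), we have $\tilde q=q^*=q_b$ on $Z$. Lemma 5.1 gives $\tilde q=q^*$, so $q^*$ is minimal. The input is minimal exactly when $q^*=q$. □

## 6. On Kernels and the Set of Minimal Quasidifferentials

Let $\mathcal D_Mf(x)$ consist of the quasidifferentials lying in the ball of radius $M$ about the origin, and put $S=\operatorname{co}(\{0\}\cup\underline S)$. The star-kernels of [17] are
$$\underline\Omega_M=\operatorname{cl}\bigcup_{\mathcal D_Mf(x)}(\underline\partial f(x)+\overline\partial f(x)-S)^\circ,\qquad\overline\Omega_M=\operatorname{cl}\bigcup_{\mathcal D_Mf(x)}(\overline\partial f(x)-\overline\partial f(x)+S)^\circ,\tag{22}$$
where $\circ$ denotes the polar.

**Corollary 6.1.** *Let $h$ be piecewise linear on $\mathbf R^3$.*

(a) *In (3), (4) and (22) it suffices to use quasidifferentials of the form $q_b$ with $b\in\Pi$. All these sets and functions are semialgebraic.*

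(b) *If $\Sigma$ is chosen with $d,-d\in Z$, then*
$$\overline f{}'(x;d)=\min_{b\in\Pi}\langle b_d-b_{-d},d\rangle.\tag{23}$$

(c) *For rational $h$, it is decidable whether the quasi-kernel is a quasidifferential, and whether the minimal quasidifferential is unique up to translation.*

**Proof.** Shrinking a quasidifferential decreases the expressions in (3) and (4), enlarges the polars in (22), and preserves membership in $\mathcal D_Mf(x)$. So Theorem 3.5 gives the first assertion of (a). It also gives (b), where the linear program is bounded below by zero.

By (14), the function $(b,y)\mapsto q_b(y)$ is semialgebraic. The objects in (a) and the properties in (c) are thus described by first-order formulas over the reals, and the Tarski–Seidenberg theorem applies. □

Finally, a topological form of planar uniqueness survives. The argument is of a type used for efficient sets, compare Peleg [14].

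**Proposition 6.2.** *For any function quasidifferentiable at a point of $\mathbf R^n$, the set $\mathcal M$ of minimal quasidifferentials is contractible in the Hausdorff metric.*

**Proof.** For $u\in\mathcal Q(h)$, the set $L(u)=\{q\in\mathcal Q(h)\mid q\le u\}$ is nonempty and convex, and it is compact by Blaschke's selection theorem. The functional $I(q)=\int_{S^{n-1}}e^{q}$ is continuous, strictly convex and strictly increasing. It therefore has a unique minimizer $\rho(u)$ on $L(u)$, and $\rho(u)\in\mathcal M$.

Fix $q_0\in\mathcal Q(h)$ and put
$$H(q,t)=\rho\big((1-t)q+t(q_0+|\cdot|)\big),\qquad(q,t)\in\mathcal M\times[0,1].\tag{24}$$
Then $H(\cdot,0)$ is the identity and $H(\cdot,1)$ is constant.

To prove continuity, let $(q_j,t_j)\to(q,t)$ in $\mathcal M\times[0,1]$, and let $u_j\to u$ be the corresponding arguments of $\rho$. The sequence $\rho(u_j)$ is relatively compact, and its cluster points lie in $L(u)$. If $t=0$, then $L(u)=\{q\}$ and we are done.

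If $t>0$, then $u-t|\cdot|\in\mathcal Q(h)$. For fixed $0<\varepsilon<1$, the function $(1-\varepsilon)\rho(u)+\varepsilon(u-t|\cdot|)$ belongs to $L(u_j)$ for all large $j$. Letting $j\to\infty$ and then $\varepsilon\to0$ shows that every cluster point minimizes $I$ on $L(u)$, and so equals $\rho(u)$. □

## References

[1] S. N. Afriat: The construction of utility functions from expenditure data, Internat. Econom. Rev. 8 (1967) 67–77.

[2] C. Bauer: Minimal and reduced pairs of convex bodies, Geom. Dedicata 62 (1996) 179–192.

[3] G. Bouchitté, O. Mattei, G. W. Milton, P. Seppecher: On the forces that cable webs under tension can support and how to design cable webs to channel stresses, Proc. R. Soc. A 475 (2019) 20180781.

[4] M.-C. Brandenburg, M. Grillo, C. Hertrich: Decomposition polyhedra of piecewise linear functions, International Conference on Learning Representations (2025).

[5] V. F. Demyanov, A. M. Rubinov: Constructive Nonsmooth Analysis, Peter Lang, Frankfurt am Main (1995).

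[6] Y. Gao, Z.-Q. Xia, L.-W. Zhang: Kernelled quasidifferential for a quasidifferentiable function in two-dimensional space, J. Convex Analysis 8 (2001) 401–408.

[7] J. Grzybowski: Minimal pairs of convex compact sets, Archiv der Mathematik 63 (1994) 173–181.

[8] J. Grzybowski, D. Pallaschke, R. Urbański: On the amount of minimal pairs of convex sets, Optim. Methods Softw. 25 (2010) 89–96.

[9] J. Grzybowski, R. Urbański: On the representation property of kernels of quasidifferentials, J. Convex Analysis 11 (2004) 387–390.

[10] D. Pallaschke, S. Scholtes, R. Urbański: On minimal pairs of compact convex sets, Bull. Polish Acad. Sci. Math. 39 (1991) 1–5.

[11] D. Pallaschke, R. Urbański: Some criteria for the minimality of pairs of compact convex sets, ZOR 37 (1993) 129–150.

[12] D. Pallaschke, R. Urbański: Reduction of quasidifferentials and minimal representations, Math. Programming 66 (1994) 161–180.

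[13] D. Pallaschke, R. Urbański: A continuum of minimal pairs of compact convex sets which are not connected by translations, J. Convex Analysis 3 (1996) 83–95.

[14] B. Peleg: Topological properties of the efficient point set, Proc. Amer. Math. Soc. 35 (1972) 531–536.

[15] S. Scholtes: Minimal pairs of convex bodies in two dimensions, Mathematika 39 (1992) 267–273.

[16] N. M. Tran, J. Wang: Minimal representations of tropical rational functions, Algebraic Statistics 15 (2024) 27–59.

[17] L.-W. Zhang, Z.-Q. Xia, Y. Gao, M.-Z. Wang: Star-kernels and star-differentials in quasidifferential analysis, J. Convex Analysis 9 (2002) 139–158.
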